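\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}

\title{A short convergence proof for an implicit Newton-like inertial dynamical system and its discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Tan, Hu and Fang for an inertial system and an inertial algorithm governed by a maximally comonotone operator. All their integral estimates, little-$o$ rates and weak convergence statements are obtained under the original hypotheses. The proof uses one energy inequality twice. Applied to the position, it gives an integral estimate for the velocity. Applied to the velocity, it gives a nonincreasing quantity that dominates the squared residual. The argument is the same in continuous and discrete time.
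\end{abstract}

\section{Introduction}\label{sec1}

Consider, in a real Hilbert space $\cH$, the inclusion problem
\begin{equation}\label{problem}
\text{find } x^*\in\cH \quad\text{with}\quad 0\in\cA(x^*),
\end{equation}
where $\cA:\cH\to2^{\cH}$ is maximally $\rho$-comonotone (Definition \ref{def:co}) and has at least one zero. The case $\rho=0$ covers convex minimization and convex--concave saddle point problems, while $\rho<0$ admits nonmonotone operators.

Su et al.\ \cite{Su} modelled Nesterov's accelerated gradient method by the system
\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))=0 .
\]
Alecsa et al.\ \cite{Alecsa} evaluated the gradient at an extrapolated point, which produces an implicit Hessian damping. For a maximally monotone operator, Attouch and Peypouquet \cite{AP} put a Yosida regularization in place of the gradient, and Attouch and L\'aszl\'o \cite{AL} added a Newton-like correction. Weakly convergent algorithms with residual $o(1/n)$ were given by Maing\'e \cite{Mainge}, Bo\c{t} et al.\ \cite{BCN}, Bo\c{t} and Nguyen \cite{BN}, and Yuan and Zhang \cite{YZ}.

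For comonotone operators, Tan, Hu and Fang first studied an explicit Newton-like correction \cite{Tan0}. In \cite{Tan} they introduced the implicit system
\begin{equation}\label{DS}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\frac{\beta}{t}\cA_\eta\Big(x(t)+\frac{t}{\gamma}\dot x(t)\Big)=0,\qquad t\ge t_0>0,
\end{equation}
where $\cA_\eta$ is the Yosida regularization of $\cA$, together with its discretization
\begin{equation}\label{alg}
\left\{
\begin{aligned}
z_n&=x_n+\frac{n}{\gamma}(x_n-x_{n-1}),\\
x_{n+1}&=x_n+\Big(1-\frac{\alpha}{n}\Big)(x_n-x_{n-1})-\frac{\beta}{n}\cA_\eta(z_n),
\end{aligned}
\right.\qquad n\ge1,
\end{equation}
with arbitrary $x_0,x_1\in\cH$. Their main results, restated as Theorems \ref{thm:c} and \ref{thm:d} below, are of three kinds:
\begin{itemize}
\item Integral estimates: the velocity and the residual are square integrable with weight $t$, or square summable with weight $n$. The increments of the discrete residual are square summable with weight $n^2$.
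\item Point estimates: the velocity and the residual are $o(1/t)$, or $o(1/n)$.
\item Weak convergence: $x(t)$ and $x_n$ tend weakly to solutions of \eqref{problem}.
\end{itemize}
The proofs in \cite{Tan} reach the rates in three stages. A one-parameter family of energies is estimated first. A separate computation then treats a combination $\omega$ of the velocity and the residual. Finally, another member of the family separates the velocity from the residual.

The simplest related analysis that we know is due to Bo\c{t}, Chenchene and Fadili \cite{BCF}. They treat the system
\begin{equation}\label{BCF}
\ddot z(t)+\frac{\alpha}{t}\dot z(t)+\frac{d}{dt}Q(z(t))+\frac{\theta}{t}Q(z(t))=0,\qquad 1<\theta<\alpha-1,
\end{equation}
with $Q$ monotone and Lipschitz, and an associated fast Krasnosel'ski\u{\i}--Mann method. They too use a family of energies, which now contain the operator. Remarks \ref{rem:c} and \ref{rem:km} relate their setting to \eqref{DS} and \eqref{alg}.

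The proof in this paper rests on one observation. Put $a=\alpha-1-\gamma$. Then \eqref{DS} has the form
\begin{equation}\label{form}
q=cy+t\dot y,\qquad \dot q+a\dot y+h=0,\qquad \langle h,q\rangle\ge0,
\end{equation}
with $y=x-x^*$ and $c=\gamma$, and \emph{its time derivative has the same form}, with $y=\dot x$ and $c=\gamma+1$. A one-line calculation shows that $\|q\|^2+ac\|y\|^2$ is nonincreasing along \eqref{form}. The energy of the velocity therefore needs no new computation, and its monotonicity turns an integral estimate directly into the little-$o$ rates. For \eqref{alg}, differences replace derivatives.

Several ingredients are borrowed. The continuous energy of the position and the vector $\omega$ occur in \cite{Tan}, and a first-order version of that energy occurs in \cite[(3.7)]{ZZZ}. Applying a dissipation estimate to the derivative of a solution is classical for first-order monotone flows \cite{Brezis}. Deducing little-$o$ rates from monotonicity and summability is also standard; see \cite{DY}. The contribution here is to notice that \eqref{form} and its discrete analogue reproduce themselves, so that this classical scheme applies to \eqref{DS} and \eqref{alg}.

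Section \ref{sec2} collects the preliminary facts. Section \ref{sec3} treats the system and Section \ref{sec4} the algorithm; the proofs in these two sections are independent. Section \ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}

We write $\gra\cA$ for the graph of $\cA$ and $\zer\cA=\cA^{-1}(0)$. For $\eta>0$, let $\cA_\eta=\frac1\eta\big(\Id-(\Id+\eta\cA)^{-1}\big)$. The backward difference of a sequence is $\Delta u_n=u_n-u_{n-1}$. Recall that a locally absolutely continuous $\cH$-valued function is differentiable almost everywhere and is a primitive of its derivative \cite[Appendice]{Brezis}.

\begin{definition}[see \cite{BMW}]\label{def:co}
Let $\rho\in\mathbb R$. An operator $\cA:\cH\to2^{\cH}$ is \emph{$\rho$-comonotone} if
\[
\langle p-p',u-u'\rangle\ge\rho\|u-u'\|^2\qquad\text{for all }(p,u),(p',u')\in\gra\cA .
\]
It is \emph{maximally} $\rho$-comonotone if its graph is maximal for inclusion among graphs with this property. For $\rho=0$ one says (maximally) \emph{monotone}. A single-valued $\mu$-comonotone map $\cH\to\cH$ with $\mu>0$ is called \emph{$\mu$-cocoercive}; such a map is monotone and $1/\mu$-Lipschitz.
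\end{definition}

The next two statements are well known (see \cite{BMW} and \cite{Opial}, respectively), and we prove them for completeness. We use Minty's theorem \cite{Minty}: if $\cM$ is maximally monotone and $\mu>0$, then for each $x\in\cH$ there is exactly one $u\in\cH$ with $x-\mu u\in\cM u$.

\begin{proposition}\label{prop}
Let $\cA$ be maximally $\rho$-comonotone and $\eta>\max\{-2\rho,0\}$. Then $\cA_\eta$ is a $(\rho+\eta)$-cocoercive map from $\cH$ to $\cH$, and $\zer\cA_\eta=\zer\cA$.
\end{proposition}

\begin{proof}
The bijection $(p,u)\mapsto(u,p-\rho u)$ matches $\rho$-comonotone graphs with monotone graphs, so $\cM=\cA^{-1}-\rho\Id$ is maximally monotone. With $\mu=\rho+\eta>0$,
\[
u\in\cA_\eta x\iff u\in\cA(x-\eta u)\iff x-\mu u\in\cM u .
\]
By Minty's theorem, $\cA_\eta$ is single-valued and everywhere defined. The monotonicity of $\cM$ is the $\mu$-cocoercivity of $\cA_\eta$. Taking $u=0$ identifies the zeros.
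\end{proof}

\begin{lemma}[Opial's argument]\label{opial}
Let $B:\cH\to\cH$ be $\mu$-cocoercive with $\zer B\ne\emptyset$. Let $x(t),z(t)\in\cH$, where $t$ runs over a set of reals unbounded above. Suppose that, as $t\to+\infty$, we have $z(t)-x(t)\to0$ and $Bz(t)\to0$, and that $\|x(t)-x^*\|$ converges for every $x^*\in\zer B$. Then $x(t)$ converges weakly to a zero of $B$.
\end{lemma}

\begin{proof}
If $t_k\to+\infty$ and $x(t_k)\rightharpoonup p$, then $z(t_k)\rightharpoonup p$ and
\[
\mu\|Bz(t_k)-Bp\|^2\le\langle Bz(t_k)-Bp,\,z(t_k)-p\rangle\to0,
\]
so $Bp=0$. If $p'$ is another such cluster point, then $\|x(t)-p\|^2-\|x(t)-p'\|^2$ converges, hence so does $\langle x(t),p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. As $x(t)$ is bounded for large $t$, it converges weakly.
\end{proof}

In the sequel $\gamma>0$ and $\alpha>\gamma+2$, so that
\[
a:=\alpha-1-\gamma>1 .
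\]
Fix $r\in(2,a+1)$. There is a constant $C>0$ such that
\begin{equation}\label{young}
r\big(\|(\gamma+1)v+u\|^2+a(\gamma+1)\|v\|^2\big)\le(a+1)\|u\|^2+C\|v\|^2\qquad\text{for all }u,v\in\cH .
\end{equation}
To see this, use $\|p+u\|^2\le(1+\epsilon)\|u\|^2+(1+1/\epsilon)\|p\|^2$ with $p=(\gamma+1)v$ and $1+\epsilon=(a+1)/r$.

\section{Convergence properties of the inertial dynamical system}\label{sec3}

\subsection{Existence and uniqueness}

A \emph{strong global solution} of \eqref{DS} is a function $x:[t_0,+\infty)\to\cH$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere. Under the hypotheses of Proposition \ref{prop}, the vector field governing $(x,\dot x)$ is continuous, and it is globally Lipschitz in the state, uniformly on bounded time intervals. The Cauchy--Lipschitz theorem thus gives exactly one such solution for each initial position and velocity.

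Since $\cA_\eta$ is Lipschitz, the last two terms on the left of \eqref{DS} are locally absolutely continuous. Hence $x$ is of class $C^2$, equation \eqref{DS} holds everywhere, and $\ddot x$ is locally absolutely continuous. In particular, \eqref{DS} may be differentiated almost everywhere.

\subsection{Convergence analysis}

\begin{lemma}\label{lem:c}
Let $c>0$, let $y,\dot y:[t_0,+\infty)\to\cH$ be locally absolutely continuous, and put $q=cy+t\dot y$. Suppose that $\dot q+a\dot y+h=0$ and $\langle h,q\rangle\ge0$ almost everywhere. Then
\[
\frac{d}{dt}\big(\|q\|^2+ac\|y\|^2\big)\le-2at\|\dot y\|^2\quad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
The derivative equals $-2\langle h,q\rangle-2a\langle q-cy,\dot y\rangle$, and $q-cy=t\dot y$.
\end{proof}

\begin{theorem}[{\cite[Section 3.2]{Tan}}]\label{thm:c}
Let $\cA$ be maximally $\rho$-comonotone with $\zer\cA\neq\emptyset$, and let $\eta>\max\{-2\rho,0\}$, $\beta,\gamma>0$ and $\alpha>\gamma+2$. For a strong global solution $x$ of \eqref{DS}, put $z(t)=x(t)+\frac t\gamma\dot x(t)$. Then:
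\begin{enumerate}
\item[(i)] $\int_{t_0}^{+\infty}t\|\dot x(t)\|^2dt<+\infty$ and $\int_{t_0}^{+\infty}t\|\cA_\eta(z(t))\|^2dt<+\infty$;
\item[(ii)] $\|\dot x(t)\|=o(1/t)$ and $\|\cA_\eta(z(t))\|=o(1/t)$ as $t\to+\infty$;
\item[(iii)] $x(t)$ has a weak limit as $t\to+\infty$, and this limit lies in $\zer\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x^*\in\zer\cA$ and put
\[
v=\dot x,\qquad g=\beta\cA_\eta(z),\qquad q=\gamma(x-x^*)+tv=\gamma(z-x^*).
\]
The system reads $t\dot v=-\alpha v-g$, so
\begin{equation}\label{c:q}
\dot q=(\gamma+1)v+t\dot v=-av-g .
\end{equation}
The monotonicity of $\cA_\eta$ gives $\langle g,q\rangle\ge0$ and $\langle g(s)-g(t),q(s)-q(t)\rangle\ge0$. Dividing the latter by $(s-t)^2$ and letting $s\to t$ yields $\langle\dot g,\dot q\rangle\ge0$ almost everywhere. By \eqref{c:q} and its derivative, Lemma \ref{lem:c} applies with $(y,c,q,h)$ equal to $(x-x^*,\gamma,q,g)$ and also to $(v,\gamma+1,\dot q,\dot g)$:
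\begin{align}
E&:=\|q\|^2+a\gamma\|x-x^*\|^2, & \dot E&\le-2at\|v\|^2,\label{c:E}\\
F&:=\|\dot q\|^2+a(\gamma+1)\|v\|^2, & \dot F&\le-2at\|\dot v\|^2.\label{c:F}
\end{align}
Thus $E$ and $F$ are nonincreasing, and $\int_{t_0}^{+\infty}t\|v\|^2dt<+\infty$.

By \eqref{young} with $u=t\dot v$, and then by \eqref{c:F} and $a+1\le 2a$,
\[
rF\le(a+1)t^2\|\dot v\|^2+C\|v\|^2\le-t\dot F+C\|v\|^2 .
\]
After multiplication by $t$, this becomes
\[
\frac{d}{dt}(t^2F)+(r-2)\,tF\le Ct\|v\|^2 .
\]
Integrating gives $\int_{t_0}^{+\infty}tF\,dt<+\infty$. Since $F$ is nonincreasing,
\[
\tfrac38\,t^2F(t)\le\int_{t/2}^{t}sF(s)\,ds\to0 .
\]
Both $\|v\|^2$ and $\|g\|^2=\|\dot q+av\|^2$ are at most a constant times $F$, so (i) and (ii) follow.

By \eqref{c:E}, $E$ converges and $x$ is bounded. As $tv\to0$,
\[
E-\gamma(\gamma+a)\|x-x^*\|^2=2\gamma\langle x-x^*,tv\rangle+\|tv\|^2\to0 .
\]
Hence $\|x(t)-x^*\|$ converges for each $x^*\in\zer\cA$. By (ii), $z-x\to0$ and $\cA_\eta(z)\to0$, so Lemma \ref{opial} gives (iii).
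\end{proof}

\begin{remark}\label{rem:c}
We compare this argument with the closest earlier ones.
\begin{itemize}
\item In the notation of \cite{Tan}, $E=2\varepsilon_\gamma$. The second stage there estimates $t^2\|\omega\|^2$ for $\omega=av+g=-\dot q$, also by means of $\langle\dot g,\dot q\rangle\ge0$ and Young's inequality. Adding $a(\gamma+1)\|v\|^2$ to $\|\omega\|^2$ turns it into a copy of the first energy. This removes the separate computation and the whole third stage.
\item From \eqref{c:q} we get $t\ddot q+\alpha\dot q=-t\dot g-(\gamma+1)g$. So $z$ solves \eqref{BCF} with $Q=\frac\beta\gamma\cA_\eta$ and $\theta=\gamma+1$, and Theorem \ref{thm:c} can also be derived from \cite[Theorem 2.2]{BCF}. The proof of that theorem uses a family of four-term energies containing $t\langle Q(z),z-x^*\rangle$ and $t^2\|Q(z)\|^2$, a comparison of two members of the family, and an auxiliary lemma on limits. None of these is needed above.
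\item A function of the same type as $t^2F$ appears in \cite[(18)]{YZ} for a related system. There its derivative is controlled by a residual estimate that comes from a different Lyapunov function. Here $F$ itself supplies the residual estimate.
\end{itemize}
\end{remark}

\section{Convergence analysis of the inertial algorithm}\label{sec4}

We begin with the discrete form of Lemma \ref{lem:c}. It is the only energy computation in this section.

\begin{lemma}\label{lem:d}
Let $a>1$, $c,\delta>0$ and $b\in\mathbb R$. Let $(y_n)$ and $(h_n)$ be sequences in $\cH$, and put $q_n=cy_n+n\Delta y_{n+1}$. Suppose that, for all large $n$,
\[
\Delta q_n+a\Delta y_n+h_n=0\qquad\text{and}\qquad
\langle h_n,\,q_{n-1}+b\Delta y_n\rangle\ge\big(\tfrac12+\delta\big)\|h_n\|^2 .
\]
Then, for all large $n$,
\[
\Delta\big(\|q_n\|^2+ac\|y_n\|^2\big)\le-(a+1)n\|\Delta y_n\|^2-\delta\|h_n\|^2 .
\]
\end{lemma}

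\begin{proof}
Write $d=\Delta y_n$ and $h=h_n$. Then $q_n=q_{n-1}-(ad+h)$, $y_n=y_{n-1}+d$ and $q_{n-1}-cy_{n-1}=(n-1)d$. Expanding the two squares and using the hypothesis, we obtain
\begin{align}
\Delta\big(\|q_n\|^2+ac\|y_n\|^2\big)
&=-2\langle h,q_{n-1}\rangle-2a(n-1)\|d\|^2+\|ad+h\|^2+ac\|d\|^2\notag\\
&\le-a(2n-2-a-c)\|d\|^2+2(a+b)\langle h,d\rangle-2\delta\|h\|^2\label{cross}\\
&\le-(2an-K)\|d\|^2-\delta\|h\|^2,\notag
\end{align}
where the last step is Young's inequality and $K=a(2+a+c)+(a+b)^2/\delta$. Since $a>1$, we have $2an-K\ge(a+1)n$ for large $n$.
\end{proof}

\begin{theorem}[{\cite[Section 4]{Tan}}]\label{thm:d}
Let $\cA$ be maximally $\rho$-comonotone with $\zer\cA\ne\emptyset$, and let $\eta>\max\{-2\rho,0\}$, $\beta>0$, $\gamma>\frac{\beta}{2(\rho+\eta)}$ and $\alpha>\gamma+2$. Then the sequences in \eqref{alg} have the following properties:
\begin{enumerate}
\item[(i)] the three series
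\[
\sum_{n=1}^{+\infty}n\|x_n-x_{n-1}\|^2,\qquad
\sum_{n=1}^{+\infty}n\|\cA_\eta(z_n)\|^2,\qquad
\sum_{n=1}^{+\infty}n^2\|\cA_\eta(z_{n+1})-\cA_\eta(z_n)\|^2
\]
converge;
\item[(ii)] $\|x_n-x_{n-1}\|=o(1/n)$ and $\|\cA_\eta(z_n)\|=o(1/n)$ as $n\to+\infty$;
\item[(iii)] $(x_n)$ has a weak limit, and this limit lies in $\zer\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x^*\in\zer\cA$ and put
\[
v_n=\Delta x_n,\qquad g_n=\beta\cA_\eta(z_n),\qquad q_n=\gamma(x_n-x^*)+nv_{n+1},\qquad
\delta=\frac{\gamma(\rho+\eta)}{\beta}-\frac12>0 .
\]
The second line of \eqref{alg} reads $n\Delta v_{n+1}=-\alpha v_n-g_n$, so
\begin{equation}\label{d:q}
\Delta q_n=(\gamma+1)v_n+n\Delta v_{n+1}=-av_n-g_n .
\end{equation}
The first line reads $\gamma(z_n-x^*)=q_{n-1}+bv_n$ with $b=\gamma+1$. The cocoercivity of $\cA_\eta$, used at the pairs $(z_n,x^*)$ and $(z_n,z_{n-1})$, therefore gives for $n\ge2$
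\[
\langle g_n,\,q_{n-1}+bv_n\rangle\ge\big(\tfrac12+\delta\big)\|g_n\|^2,\qquad
\langle\Delta g_n,\,\Delta q_{n-1}+b\Delta v_n\rangle\ge\big(\tfrac12+\delta\big)\|\Delta g_n\|^2 .
\]
By \eqref{d:q} and its difference, Lemma \ref{lem:d} applies with $(y_n,c,q_n,h_n)$ equal to $(x_n-x^*,\gamma,q_n,g_n)$ and also to $(v_n,\gamma+1,\Delta q_n,\Delta g_n)$. Hence, for all large $n$,
\begin{align}
E_n&:=\|q_n\|^2+a\gamma\|x_n-x^*\|^2, & \Delta E_n&\le-(a+1)n\|v_n\|^2,\label{d:E}\\
F_n&:=\|\Delta q_n\|^2+a(\gamma+1)\|v_n\|^2, & \Delta F_n&\le-(a+1)n\|\Delta v_n\|^2-\delta\|\Delta g_n\|^2.\label{d:F}
\end{align}
Thus $(E_n)$ and $(F_n)$ are eventually nonincreasing, and $\sum n\|v_n\|^2<+\infty$.

By \eqref{young} with $u=n\Delta v_{n+1}$, and then by \eqref{d:F} at the index $n+1$, we have for large $n$
\[
rF_n\le(a+1)n^2\|\Delta v_{n+1}\|^2+C\|v_n\|^2
\le n(F_n-F_{n+1})-\delta n\|\Delta g_{n+1}\|^2+C\|v_n\|^2 .
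\]
Multiplying by $n$ and using $n^2-2n\le(n-1)^2$, we get
\[
n^2F_{n+1}-(n-1)^2F_n+(r-2)\,nF_n+\delta n^2\|\Delta g_{n+1}\|^2\le Cn\|v_n\|^2 .
\]
Summing gives $\sum nF_n<+\infty$ and $\sum n^2\|\Delta g_{n+1}\|^2<+\infty$. Since $(F_n)$ is eventually nonincreasing, for large $n$ we have
\[
\tfrac14\,n^2F_n\le\sum_{n/2\le k\le n}kF_k\to0 .
\]
Both $\|v_n\|^2$ and $\|g_n\|^2=\|\Delta q_n+av_n\|^2$ are at most a constant times $F_n$, so (i) and (ii) follow.

By \eqref{d:E}, $(E_n)$ converges and $(x_n)$ is bounded. As $nv_{n+1}\to0$,
\[
E_n-\gamma(\gamma+a)\|x_n-x^*\|^2=2\gamma\langle x_n-x^*,nv_{n+1}\rangle+\|nv_{n+1}\|^2\to0 .
\]
Hence $\|x_n-x^*\|$ converges for each $x^*\in\zer\cA$. By (ii), $z_n-x_n\to0$ and $\cA_\eta(z_n)\to0$, so Lemma \ref{opial} gives (iii).
\end{proof}

\begin{remark}\label{rem:km}
The same proof recovers the residual rate and the weak convergence of the method of \cite[Algorithm 1]{BCF},
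\[
z_{n+1}=z_n+\frac{\theta}{n}(Tz_n-z_n)+\Big(1-\frac{\alpha}{n}\Big)(Tz_n-Tz_{n-1}),\qquad 1<\theta<\alpha-1 .
\]
Here $T:\cH\to\cH$ is nonexpansive with a fixed point $x^*$, and $n$ runs over $\sigma,\sigma+1,\dots$ for some $\sigma>0$; the integrality of $n$ was not used above. We rewrite the method with two extrapolations, as was done in \cite[Proposition 1]{Yang} for the method of \cite{BN}. Put $\gamma=\theta-1$, so that $a=\alpha-\theta>1$, and
\[
g_n=\gamma(z_n-Tz_n),\qquad v_n=\frac{\gamma}{a}(Tz_{n-1}-z_n),\qquad x_n=Tz_n-\frac n\gamma v_{n+1}.
\]
Substitution gives $n\Delta v_{n+1}=-\alpha v_n-g_n$, $\Delta x_n=v_n$ and $\gamma(z_n-x^*)=q_{n-1}-av_n$. Thus $b=-a$. The cross term in \eqref{cross} then vanishes, so Lemma \ref{lem:d} remains valid with $\delta=0$. Its hypothesis holds in both applications because $\Id-T$ is $\frac12$-cocoercive. The proof of Theorem \ref{thm:d}, without the third series, now shows that $\|z_n-Tz_n\|=o(1/n)$ and that $(z_n)$ converges weakly to a fixed point of $T$.
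\end{remark}

\section{Conclusion}\label{sec5}

For both \eqref{DS} and \eqref{alg}, the position and the velocity satisfy relations of the same form, so one inequality for $\|q\|^2+ac\|y\|^2$ serves for both. Its first application gives the integral estimate for the velocity and the limit required by Opial's argument. Its second application, combined with \eqref{young}, gives the remaining estimates and the little-$o$ rates. This proves both convergence theorems of \cite{Tan} over their full range of parameters.

\end{document}
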